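# A Short Proof of the Sharp Constant for the Huber Uniformity Tester

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Price showed that a tester based on the Huber loss distinguishes the uniform distribution on $m$ elements from every $\varepsilon$-far distribution, with error probability $\delta$, using $n=(1+o(1))\sqrt{m\log(1/\delta)}/\varepsilon^2$ samples when $\varepsilon,\delta\ll1$ and $n/m\ll 1/\varepsilon^2$. Their proof uses Poissonization, contour integration, a reduction to two-valued alternatives, and a separate analysis for $n\ll m$.

We give a short, elementary proof that needs none of these. The derivative of the log moment generating function is a mean under an exponentially tilted law, and this mean is governed by the probability that two given samples collide. We estimate that probability by conditioning on the other $n-2$ samples. One argument covers all sampling densities and all alternatives. It gives finite-sample bounds and removes the hypothesis $m\ge C\log n$ from the original theorem.

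## 1 Introduction

A uniformity tester sees $n$ independent samples from an unknown distribution $q$ on $[m]$. It should accept if $q$ is the uniform distribution $p$, and reject if $q$ is *$\varepsilon$-far*, meaning $\frac12\|q-p\|_1\ge\varepsilon$. How many samples does it need to err with probability at most $\delta$?

For constant $\delta$, counting collisions [GR00] succeeds with $O(\sqrt m/\varepsilon^2)$ samples [DGPP19], matching the lower bound of [Pan08]. For general $\delta$, the answer is $\Theta\big((\sqrt{m\log(1/\delta)}+\log(1/\delta))/\varepsilon^2\big)$ [DGPP18].

Gupta and Price [GP22] studied the leading constant when the first term dominates. Writing $Y_j$ for the number of samples in bin $j$, they introduced the *Huber statistic*

$$
S=\sum_{j=1}^m h_\beta\Big(Y_j-\frac nm\Big),\qquad
h_\beta(x)=\begin{cases}x^2&|x|\le\beta,\\ 2\beta|x|-\beta^2&|x|>\beta.\end{cases}
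$$

The Huber tester accepts when $S$ is at most a threshold. Their main theorem is the following.

**Theorem 1.1 (Huber).** *Let $\varepsilon,\delta_-,\delta_+\to0$, put*

$$
n_0=\frac{\sqrt m}{\varepsilon^2}\cdot\frac{\sqrt{\log(1/\delta_-)}+\sqrt{\log(1/\delta_+)}}{2},
$$

*and suppose $n_0/m\ll1/\varepsilon^2$. For an appropriate $\beta$ and threshold, the Huber tester with $n=(1+o(1))n_0$ samples rejects $p$ with probability at most $\delta_-$, and accepts each $\varepsilon$-far $q$ with probability at most $\delta_+$. In particular, $n=(1+o(1))\sqrt{m\log(1/\delta)}/\varepsilon^2$ samples suffice for both errors to be at most $\delta$.*

The statement in [GP22] also assumes $m\ge C\log n$, a condition its authors suspected was unnecessary. We do not need it.

**A finite-sample bound.** Write

$$
\lambda=\frac nm,\qquad \kappa=\frac{n-1}{m},\qquad L=n\kappa\varepsilon^4,\qquad \widetilde S=\frac{S-(n-\lambda)}{n\kappa\varepsilon^2}.
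$$

This is essentially the scaling of [GP22]. For $\beta=\infty$, the mean of $\widetilde S$ is $0$ under $p$ and at least $4$ under any $\varepsilon$-far $q$. We derive Theorem 1.1 from the following bound.

**Theorem 1.2 (Gaussian tails).** *There are absolute constants $c,C>0$ such that the following holds. Suppose $n\ge2$ and*

$$
\beta\ge6\lambda,\qquad \eta:=\varepsilon\sqrt\beta+\frac1{\varepsilon\beta}\le c. \tag{1}
$$

*Then for every $\tau\in[0,4]$ and every $\varepsilon$-far $q$,*

$$
\mathbb P_p[\widetilde S\ge\tau]\le e^{-L(\tau^2/4-C\eta)},\qquad
\mathbb P_q[\widetilde S\le\tau]\le e^{-L((4-\tau)^2/4-C\eta)}.
$$

So any $\beta\ge 6n/m$ with $1/\varepsilon\ll\beta\ll1/\varepsilon^2$ works. Theorem 1.1 leaves $\beta$ free, here as in [GP22], and our choice is larger than theirs. They take $\beta\ll1/\varepsilon$ when $n\gtrsim m$, and the limiting case $\beta\to0$ (the TV statistic) when $n\ll m$. We do not analyze those values.

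**Tightness.** The analysis in [GP22] also shows that these exponents are exact. That fact is not needed for Theorem 1.1, but our lemmas recover it.

**Theorem 1.3 (Tightness).** *Suppose $\beta\ge6\lambda$, $\eta\to0$ and $L\to\infty$. There are $\varepsilon$-far distributions $q$ such that, for each fixed $\tau\in(0,4)$,*

$$
\mathbb P_p[\widetilde S>\tau]\ge e^{-L(\tau^2/4+o(1))},\qquad
\mathbb P_q[\widetilde S<\tau]\ge e^{-L((4-\tau)^2/4+o(1))}.
$$

### 1.1 Related work

The closest work is [GP22], which contains the only earlier proof of Theorem 1.1 that we know of. The statistic, the theorem, and the plan of bounding the moment generating function (MGF) of $S$ at parameters of order $\varepsilon^2$ all come from there. Its MGF computation follows Huang and Meyn [HM13], who obtained sharp error exponents for $n\ll m$.

Kipnis [Kip26a, Kip26b] found the sharp minimax risk in a regime where the error probability tends to a positive constant, using a Poisson model and a conditional central limit theorem. General deviation results for conditioned sums and for separable multinomial statistics appear in [GKP07, Mir22].

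Our tools are familiar ones. Removing a few variables from a Gibbs measure and examining their conditional law is the cavity method [MPV87]. Bounding the derivative of a log-MGF and then integrating is the pattern of Herbst's argument [Led01]. Chatterjee [Cha07] combines that pattern with resampling and with error terms bounded by the statistic itself, as we do. The load of the bin containing a given sample is a size-biased count; see [GG11, BGI18] for concentration bounds by size biasing. Our contribution is a way of applying these ideas to the Huber statistic that keeps the leading constant.

### 1.2 Future work

When $n/m=\Theta(1/\varepsilon^2)$, no $\beta\ge6\lambda$ makes $\eta$ tend to zero. The conditional law (7) below remains exact there, and might be a starting point for that regime.

## 2 Proof Overview

**Analyzing the MGF.** The derivative of $\log\mathbb E_q[e^{tS}]$ is the mean of $S$ after the law of the samples is reweighted by $e^{tS}$. The reweighted samples $X_1,\dots,X_n$ are still exchangeable. So, apart from the linear part of $h_\beta$, this mean is determined by the single number $\mathbb P[X_1=X_2]$.

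Now fix $X_3,\dots,X_n$. The first two samples behave like independent draws from a perturbation $r$ of $q$, except that a collision in the quadratic region receives extra weight $e^{2t}$. Because $h_\beta$ has bounded slope, $r$ is on average within $o(\varepsilon)$ of $q$. Thus we expect

$$
m\,\mathbb P[X_1=X_2]\approx e^{2t}\,m\|r\|_2^2\approx 1+2t+m\|q-p\|_2^2 .
$$

The term $2t$ integrates to the Gaussian term $t^2$. The last term is $0$ for $q=p$ and at least $4\varepsilon^2$ for far $q$, which separates the means.

**Completeness and soundness.** For the uniform distribution we need an upper bound on the mean, and $h_\beta(x)\le x^2$ suffices. For a far distribution we need a lower bound, so heavily loaded bins matter. A sample in such a bin already contributes at least three times the usual amount, and this crude bound is enough.

**Comparison to Gupta–Price.**

| Task | [GP22] | This paper |
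|---|---|---|
| Dependence between bins | Poissonization and a saddle-point integral | Condition on $n-2$ samples |
| Linear part of $h_\beta$ | Poisson tail and moment estimates | Markov's inequality and pigeonhole |
| Arbitrary far $q$ | Majorization and a limit over flat alternatives | The scalar inequality (11) |
| $n\ll m$ | A second statistic and a second integral | No separate case |

**Organization of the appendix.** Appendix A is the entire proof of Theorems 1.1 and 1.2, and uses no outside results. Appendix B proves Theorem 1.3.

## A Gaussian Tails of the Huber Statistic (Theorems 1.1 and 1.2)

### A.1 Regime

Assume (1), with $c\le1/2$ a sufficiently small absolute constant. In this appendix, $O(\cdot)$ and $\lesssim$ hide only absolute constants. From (1),

$$
\varepsilon^2\beta\le\eta^2,\qquad \frac1\beta\le\eta\varepsilon,\qquad \varepsilon\le\eta^3,\qquad \kappa\varepsilon^2\le\frac{\eta^2}{6}. \tag{2}
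$$

In particular, $\varepsilon\le1/8$ and $\beta\ge16$.

Write $h=h_\beta$. Then $h(x)=x^2-(|x|-\beta)_+^2$ and $|h'(x)|=2\min(|x|,\beta)$. The derivative $h'$ is nondecreasing and $2$-Lipschitz.

Fix a distribution $q$ and a real $\theta$, and put $t=\theta\varepsilon^2$. We use $\mathbb P_q,\mathbb E_q$ for independent samples $X_1,\dots,X_n$ from $q$. Without a subscript, $\mathbb P$ and $\mathbb E$ refer to the *tilted law*

$$
\mathbb E[F]=\frac{\mathbb E_q[Fe^{tS}]}{\mathbb E_q[e^{tS}]},
$$

under which the samples are exchangeable. Since $\theta L\widetilde S$ and $tS$ differ by a constant,

$$
\frac{d}{d\theta}\log\mathbb E_q\big[e^{\theta L\widetilde S}\big]=L\,\mathbb E[\widetilde S]. \tag{3}
$$

Our goal is to estimate $\mathbb E[\widetilde S]$. The error terms will involve

$$
\sigma:=\frac{\mathbb E[S]}n=1-\frac1m+\kappa\varepsilon^2\,\mathbb E[\widetilde S]. \tag{4}
$$

### A.2 The bin of one sample

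Let $N=Y_{X_1}-1$ be the number of other samples equal to $X_1$, and let $U=\min(|Y_{X_1}-\lambda|,\beta)$.

**Lemma A.1.**

(a) $\mathbb E[\min(N,\beta-1)]\le\kappa\big(1+\varepsilon^2\mathbb E[\widetilde S]\big)\le\mathbb E[N]$.

(b) $\mathbb E[U^2]\le2\beta\sigma$.

(c) $\mathbb P[N\ge\beta/2]\le18\sigma/\beta$, *and some integer $k\in[\beta/2,\beta-1]$ has* $\mathbb P[N=k]\le54\sigma/\beta^2$.

*Proof.* For any function $g$, we have $\sum_jY_jg(Y_j)=\sum_ig(Y_{X_i})$. So exchangeability gives

$$
\frac1n\,\mathbb E\sum_jY_j\,g(Y_j)=\mathbb E[g(N+1)]. \tag{5}
$$

(a) For $y\ge0$, since $\lambda\le\beta$,

$$
0\le(y-\lambda)^2-h(y-\lambda)=(y-\lambda-\beta)_+^2\le y\,(y-\beta)_+ .
$$

Sum over the bins, using $\sum_j(Y_j-\lambda)^2=\sum_jY_j^2-n\lambda$. By (5),

$$
0\le \mathbb E[N]+1-\lambda-\sigma\le\mathbb E[(N+1-\beta)_+].
$$

This is (a), because $\sigma+\lambda-1=\kappa(1+\varepsilon^2\mathbb E[\widetilde S])$ by (4).

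(b) Let $x=y-\lambda$ and $u=\min(|x|,\beta)$. Then $u^2\le u|x|\le h(x)$, so

$$
yu^2\le(\beta+|x|)u^2\le2\beta h(x).
$$

Sum over the bins and apply (5).

(c) If $N\ge\beta/2$, then $U\ge\beta/3$, since $\lambda\le\beta/6$. Markov's inequality and (b) give the first claim. The second follows because $[\beta/2,\beta-1]$ contains at least $\beta/3$ integers. ∎

### A.3 The law of two samples

Let $Z=(Z_1,\dots,Z_m)$ be the histogram of $X_3,\dots,X_n$. Write $\chi^2(r\|q)=\sum_{j:q_j>0}(r_j-q_j)^2/q_j$.

**Lemma A.2.** *Suppose $|t|\beta\le1$. There is a distribution $r$, determined by $Z$ and with the same support as $q$, such that*

(a) $e^{-2|t|}\,r_ir_j\le\mathbb P[X_1=i,X_2=j\mid Z]\le e^{2|t|}\,r_ir_j$ *for all $i,j$;*

(b) $\mathbb E[\chi^2(r\|q)]\lesssim\theta^2\eta^2\varepsilon^2(1+\sigma)$.

Summing (a) over $j$ also gives

$$
\mathbb P[X_1=i\mid Z]\ge e^{-2|t|}\,r_i. \tag{6}
$$

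*Proof.* Define the first and second differences

$$
a_j=h(Z_j+1-\lambda)-h(Z_j-\lambda),\qquad d_j=h(Z_j+2-\lambda)-h(Z_j-\lambda)-2a_j .
$$

The properties of $h'$ give $|a_j|\le2\beta$ and $0\le d_j\le2$. If $X_1=i$ and $X_2=j$, then

$$
S=\sum_\ell h(Z_\ell-\lambda)+a_i+a_j+d_j1_{\{i=j\}}.
$$

Put $w_j=e^{ta_j}$, $W=\sum_jq_jw_j$ and $r_j=q_jw_j/W$. Then

$$
\mathbb P[X_1=i,X_2=j\mid Z]=\frac{r_ir_j\exp\big(td_j1_{\{i=j\}}\big)}{D}, \tag{7}
$$

where $D$ is the normalizing constant. The exponential factor lies between $1$ and $e^{2t}$. So does $D$, which is its average under $r\otimes r$. This proves (a).

For (b), the bound $|ta_j|\le2$ gives $W\gtrsim1$, $q_j\lesssim r_j$ and $|w_j-1|\lesssim|ta_j|$. Since the mean minimizes squared error,

$$
\chi^2(r\|q)=\frac{\sum_jq_j(w_j-W)^2}{W^2}\le\frac{\sum_jq_j(w_j-1)^2}{W^2}\lesssim t^2\sum_jr_ja_j^2 .
$$

By (6), $\mathbb E\sum_jr_ja_j^2\lesssim\mathbb E[a_{X_1}^2]$. Every point of $[Z_{X_1},Z_{X_1}+1]$ is within $2$ of $Y_{X_1}$, so the formula for $|h'|$ gives $|a_{X_1}|\le2U+4$. Lemma A.1(b) now yields

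$$
\mathbb E[\chi^2(r\|q)]\lesssim t^2\beta(1+\sigma),
$$

and $t^2\beta\le\theta^2\eta^2\varepsilon^2$ by (2). ∎

### A.4 The tilted mean

For $|\theta|\le2$ we have $|t|\beta\le2\eta^2\le1$, so Lemma A.2 applies.

**Lemma A.3 (Completeness).** *If $q=p$ and $0\le\theta\le2$, then $\mathbb E[\widetilde S]\le2\theta+O(\eta)$.*

*Proof.* By exchangeability, $\mathbb E[N]=(n-1)\mathbb P[X_1=X_2]$. So Lemmas A.1(a) and A.2(a) give

$$
1+\varepsilon^2\mathbb E[\widetilde S]\le m\,\mathbb P[X_1=X_2]\le e^{2|t|}\,\mathbb E\big[m\|r\|_2^2\big]. \tag{8}
$$

Here $m\|r\|_2^2=1+\chi^2(r\|p)$ and $e^{2|t|}=1+2\theta\varepsilon^2+O(\varepsilon^4)$. By Lemma A.2(b),

$$
\mathbb E[\widetilde S]\le2\theta+O(\eta^2)(1+\sigma).
$$

Substituting this into (4) and using (2) gives $\sigma\le1+O(\eta^2)(1+\sigma)$. Hence $\sigma\le2$ when $c$ is small, and the claim follows. ∎

**Lemma A.4 (Soundness).** *If $q$ is $\varepsilon$-far and $-2\le\theta\le0$, then $\mathbb E[\widetilde S]\ge4+2\theta-O(\eta)$.*

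*Proof.* We may assume $\mathbb E[\widetilde S]\le4$, so $\sigma\le2$ by (4) and (2). Take $k$ from Lemma A.1(c). Then $\mathbb P[N=k]\lesssim\beta^{-2}\le\eta^2\varepsilon^2$. Since $3\kappa\le k\le\beta-1$, checking the cases $N<k$, $N=k$ and $N>k$ shows that

$$
N1_{\{N\le k\}}+3\kappa1_{\{N\ge k\}}\le\min(N,\beta-1)+3\kappa1_{\{N=k\}}. \tag{9}
$$

Call bin $j$ *light* if $Z_j<k$, and *heavy* otherwise. When $X_1=X_2=j$ we have $N=Z_j+1$, so $N\le k$ exactly when $j$ is light. By exchangeability and Lemma A.2(a),

$$
\mathbb E[N1_{\{N\le k\}}]=(n-1)\,\mathbb P[X_1=X_2,\ X_1\text{ light}]\ge\kappa e^{2t}\,\mathbb E\sum_{j\text{ light}}mr_j^2 .
$$

Also $N\ge Z_{X_1}$, so by (6),

$$
\mathbb P[N\ge k]\ge\mathbb P[X_1\text{ heavy}]\ge e^{2t}\,\mathbb E\sum_{j\text{ heavy}}r_j .
$$

Take expectations in (9), apply Lemma A.1(a), and divide by $\kappa$:

$$
1+\varepsilon^2\mathbb E[\widetilde S]\ge e^{2t}\,\mathbb E\sum_j\min(mr_j^2,3r_j)-O(\eta^2\varepsilon^2). \tag{10}
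$$

For all $x\ge0$,

$$
\min(x^2,3x)\ge2x-1+4\varepsilon|x-1|-4\varepsilon^2. \tag{11}
$$

Indeed, $x^2$ exceeds the right side by $(|x-1|-2\varepsilon)^2$. The right side is also at most $2x-1+(x+1)=3x$, because $4\varepsilon\le1$.

Average (11) over the values $x=mr_j$, and use $\|q-p\|_1\ge2\varepsilon$:

$$
\sum_j\min(mr_j^2,3r_j)\ge1+4\varepsilon\|r-p\|_1-4\varepsilon^2\ge1+4\varepsilon^2-4\varepsilon\|r-q\|_1 .
$$

By Cauchy–Schwarz and Lemma A.2(b), $\mathbb E\|r-q\|_1\le\sqrt{\mathbb E[\chi^2(r\|q)]}\lesssim\eta\varepsilon$. So (10) gives

$$
1+\varepsilon^2\mathbb E[\widetilde S]\ge e^{2t}(1+4\varepsilon^2)-O(\eta\varepsilon^2)\ge1+\big(4+2\theta-O(\eta)\big)\varepsilon^2 . \qquad∎
$$

### A.5 Setting the threshold

*Proof of Theorem 1.2.* Integrate (3) from $0$, using Lemmas A.3 and A.4. For an absolute constant $C$, all $s\in[0,2]$ and all $\varepsilon$-far $q$,

$$
\log\mathbb E_p\big[e^{sL\widetilde S}\big]\le L(s^2+C\eta),\qquad
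\log\mathbb E_q\big[e^{-sL\widetilde S}\big]\le L(s^2-4s+C\eta).
$$

By Markov's inequality,

$$
\mathbb P_p[\widetilde S\ge\tau]\le e^{L(s^2-\tau s+C\eta)},\qquad
\mathbb P_q[\widetilde S\le\tau]\le e^{L(s^2-(4-\tau)s+C\eta)}.
$$

Take $s=\tau/2$ in the first bound and $s=(4-\tau)/2$ in the second. ∎

*Proof of Theorem 1.1.* Set $\beta=12n_0/m+\varepsilon^{-3/2}$. Then

$$
\eta\le\big(12n_0\varepsilon^2/m+\sqrt\varepsilon\big)^{1/2}+\sqrt\varepsilon\to0 .
$$

Let $\rho=\sqrt{C\eta}$ and $n=1+\lceil n_0/(1-\rho)\rceil$. Since $n_0\to\infty$, we have $n=(1+o(1))n_0$. Eventually $n\le2n_0$ and $\eta\le c$, so (1) holds.

Write $\ell_\pm=\log(1/\delta_\pm)$. By the choice of $n$,

$$
\sqrt L\ge\frac{(n-1)\varepsilon^2}{\sqrt m}\ge\frac{\sqrt{\ell_-}+\sqrt{\ell_+}}{2(1-\rho)} .
$$

Therefore $\tau:=2\big(\sqrt{\ell_-/L}+\rho\big)$ satisfies $4-\tau\ge2\big(\sqrt{\ell_+/L}+\rho\big)$. It follows that $\tau\in[0,4]$ and

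$$
L\big(\tau^2/4-C\eta\big)\ge\ell_-,\qquad L\big((4-\tau)^2/4-C\eta\big)\ge\ell_+ .
$$

By Theorem 1.2, the tester that accepts when $\widetilde S\le\tau$ has error probabilities at most $\delta_-$ and $\delta_+$. ∎

## B Matching Lower Bounds (Theorem 1.3)

We use this case of the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6]. Suppose $V_i$ are real random variables, $L_i\to\infty$, and $L_i^{-1}\log\mathbb E[e^{\theta L_iV_i}]$ converges for every real $\theta$ to a finite differentiable function $\Lambda(\theta)$. Then every open set $G$ satisfies

$$
\liminf_i L_i^{-1}\log\mathbb P[V_i\in G]\ge-\inf_{x\in G}\,\sup_\theta\{\theta x-\Lambda(\theta)\}.
$$

*Proof of Theorem 1.3.* Since $L\le m(\lambda\varepsilon^2)^2\le m\eta^4$, we have $m\to\infty$. We treat two cases together:

- $q=p$, and $\gamma=0$.
- $q$ is obtained from $p$ by adding $\varepsilon/\lfloor m/2\rfloor$ to $\lfloor m/2\rfloor$ coordinates and subtracting it from as many others, and $\gamma=4$. This $q$ is $\varepsilon$-far.

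In both cases $m\|q-p\|_2^2=(\gamma+o(1))\varepsilon^2$. The estimates below are uniform for $\theta$ in any bounded interval. Since $|t|\beta\to0$, eventually Lemma A.2 applies and $q_j,r_j\le2/m$ for all $j$.

We have $m\|r\|_2^2=1+m\|r-p\|_2^2$ and

$$
\mathbb E\big[m\|r-q\|_2^2\big]\le2\,\mathbb E[\chi^2(r\|q)]=o(\varepsilon^2)(1+\sigma).
$$

Inequality (8) holds for any $q$ and either sign of $t$, and gives $\mathbb E[\widetilde S]\le O(1+\sigma)$. So $\sigma\le2$ eventually, by (4). The triangle inequality in $L^2$ then yields

$$
\mathbb E\big[m\|r\|_2^2\big]=1+(\gamma+o(1))\varepsilon^2. \tag{12}
$$

Define $k$ and the light and heavy bins as in Lemma A.4, and let $H=\sum_{j\text{ heavy}}r_j$. By (6) and Lemma A.1(c), $\mathbb E[H]\le e^{2|t|}\mathbb P[N\ge k]=o(1)$. Moreover,

$$
\mathbb E[N1_{\{N>k\}}]=(n-1)\,\mathbb P[X_1=X_2,\ X_1\text{ heavy}]\le2\kappa e^{2|t|}\,\mathbb E[H]\le3\kappa\,\mathbb P[N\ge k].
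$$

By (9), the two ends of Lemma A.1(a) therefore differ by at most $3\kappa\mathbb P[N=k]=o(\kappa\varepsilon^2)$. Thus

$$
1+\varepsilon^2\mathbb E[\widetilde S]=m\,\mathbb P[X_1=X_2]+o(\varepsilon^2). \tag{13}
$$

In (7), $D=1+O(|t|/m)$. Every light bin has $d_j=2$, because $[Z_j-\lambda,Z_j+2-\lambda]\subseteq[-\beta,\beta]$. Hence

$$
m\,\mathbb P[X_1=X_2\mid Z]=e^{2t}\,m\|r\|_2^2+O\big(|t|(H+1/m)\big).
$$

Together with (12) and (13), this gives $\mathbb E[\widetilde S]=\gamma+2\theta+o(1)$.

By (3), $L^{-1}\log\mathbb E_q[e^{\theta L\widetilde S}]\to\gamma\theta+\theta^2$ for every real $\theta$. The corresponding rate function is $(x-\gamma)^2/4$. Apply the Gärtner–Ellis theorem with $G=(\tau,\infty)$ when $\gamma=0$, and with $G=(-\infty,\tau)$ when $\gamma=4$. ∎
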